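\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\bZ}{\mathbb{Z}}\newcommand{\bR}{\mathbb{R}}\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\dist}{{\rm dist}}\newcommand{\dom}{{\rm dom}\,}\newcommand{\gph}{{\rm gph}\,}
\newcommand{\Fix}{{\rm Fix}\,}\newcommand{\ri}{{\rm ri}\,}

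\title{The generalized PPA and several splitting methods without metric subregularity:
exact expected complexity and the dimension of the slow instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the monotone inclusion $b\in\cA z+\cB z+\cC z$ in dimension $n$, we bound the running time of the generalized proximal point algorithm and of the forward-backward, Douglas-Rachford and Davis-Yin splitting algorithms by a volume of the set of approximate solutions. No regularity of the sum is assumed, and the bound has two sharp consequences. First, let the domain lie in a convex body $K$, let $\gamma$ be the stepsize, and let $b$ carry Gaussian noise of size $\sigma$. The unmodified algorithms then reach residual $\varepsilon$ in an \emph{expected} number of iterations of order $(1+V_1+V_2)\log(1/\varepsilon)$, where $V_1,V_2$ are the first two intrinsic volumes of $K/(\gamma\sigma)$. This order is attained for every $K$ with $V_1\ge1$, whereas estimates based on the subregularity constant give no better than $1/\varepsilon$. Second, for $0<a<2$ the right-hand sides for which the residual is not $O(k^{-1/a})$ form a set of Hausdorff dimension at most $n-a$, and this value is attained. Some examples, among them matrix games and semidefinite programs, illustrate the results.
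\end{abstract}

\section{Introduction}\label{sec1}

Let $\bZ$ be a Euclidean space of dimension $n$. Let $\cA,\cB:\bZ\rightrightarrows\bZ$ be maximal monotone and let $\cC:\bZ\to\bZ$ be $\vartheta$-cocoercive. For a right-hand side $b\in\bZ$ we study the inclusion
\begin{equation}\label{incl}
 b\in\cF z,\qquad \cF:=\cA+\cB+\cC .
\end{equation}
Most of the paper assumes that $\cA$ or $\cB$ is single-valued and Lipschitz continuous; Theorem \ref{thm-nolip} dispenses with this. Problem \eqref{incl} includes monotone variational inequalities, zero-sum games and conic programs. It also includes the optimality system of
\begin{equation}\label{comp}
 \min_x\ f(x)-\langle b_1,x\rangle+g(\cD x+b_2),
\end{equation}
where $f,g$ are closed proper convex and $\cD$ is linear: take $\cA(x,y)=\partial f(x)\times\partial g^*(y)$, $\cB(x,y)=(\cD^*y,-\cD x)$, $\cC=0$ and $b=(b_1,b_2)$.

\medskip

The standard solvers are the generalized proximal point algorithm (PPA) \cite{Roc76,EB92}, forward-backward splitting (FBS), Douglas-Rachford splitting (DRS) \cite{LM79} and the three-operator method of Davis and Yin \cite{DY17}. Each iterates an averaged operator, and in the worst case its residual decays like $k^{-1/2}$ \cite{DY16,GY20}. Linear convergence follows from metric subregularity of the fixed-point residual \cite{Lev09,BNP15,LFP16}, which is also necessary for a uniform linear rate \cite{LTT20}. Shen and Pan \cite{SP15} showed that for all four methods it is enough that the sum $\cF$ be metrically subregular. If its constant is $\kappa$, each digit of accuracy eventually costs $O(\kappa^2)$ iterations. Such hypotheses can be verified for particular classes of problems, for instance for conic programs with strict complementarity \cite{DLY26}. Since $\cF^{-1}$ is differentiable almost everywhere \cite{Mig76}, they also hold for almost every $b$. This leaves two questions. How long do the methods take for a typical $b$? And how large is the set of $b$ on which they are slow?

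The first question belongs to smoothed analysis, which Spielman and Teng \cite{ST04} define through the expected running time under a Gaussian perturbation. For first-order methods the closest results known to us are those of Anagnostides and Sandholm \cite{AS24} on matrix games and of Xiong \cite{Xio25} on random linear programs. Both control a condition number, and both hold with high probability rather than in expectation. Sharp estimates for the conditioning of Gaussian-perturbed optimization problems, in terms of the Gaussian width, appear in \cite{Fri26,Ota26}. However, even a perfect knowledge of $\kappa$ does not answer the question. Take for $\cF$ the normal cone of $[-1,1]$ and for $b$ a standard Gaussian. The best constant valid on the whole domain is $\kappa=2/|b|$. The iteration bound $\min\{\kappa^2,\varepsilon^{-2}\}$ therefore has expectation of order $1/\varepsilon$, although the expected number of iterations is of order $\log(1/\varepsilon)$.

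\medskip

The main contribution of this paper is a sharp answer to both questions. We show that orbits of averaged operators have at most two-dimensional growth (Lemma \ref{lem-growth}). As a result the time spent at a given residual level is bounded by a volume of the approximate solution set, instead of its squared diameter (Theorem \ref{thm-volume}). By monotonicity this volume can be integrated in $b$. If $\dom\cF$ lies in a convex body $K$ and $b$ is Gaussian with covariance $\sigma^2\cI$, the number $N(\varepsilon)$ of iterations needed to reach residual $\varepsilon$ satisfies
\begin{equation}\label{main}
 \bE\,N(\varepsilon)=O\Big(\Big[1+\frac{V_1(K)}{\gamma\sigma}+\frac{V_2(K)}{(\gamma\sigma)^2}\Big]\log\frac1\varepsilon\Big).
\end{equation}
Here $\gamma$ is the stepsize and $V_1,V_2$ are intrinsic volumes. The implied constant depends only on the relaxation parameter and on the product of $\gamma$ with the Lipschitz modulus. Without any randomness or boundedness, the residual is $O(k^{-1/a})$ for all solvable instances outside a set of right-hand sides of Hausdorff dimension at most $n-a$, for each $a\in(0,2)$. Theorem \ref{thm-sharp} shows that \eqref{main} is exact for every $K$ with $V_1(K)\ge\gamma\sigma$, and that the dimension bound is exact for every $a$.

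\section{Preliminaries}\label{sec2}

We collect the facts about averaged operators, monotone operators and convex bodies that are used later. We write $\cJ_{\gamma\cA}=(\cI+\gamma\cA)^{-1}$ for the resolvent and $\bB(c,s)$ for a closed ball. The projection onto a closed convex set $P$ is $\Pi_P$, and its normal cone operator is $\cN_P$. A convex body is a nonempty compact convex set.

An operator $\cT$ on a Euclidean space is $(1/\delta)$-averaged, for $\delta>1$, if $\cI+\delta(\cT-\cI)$ is nonexpansive. Throughout, $\delta\in(1,2]$ and $\lambda\in(0,\delta)$ are constants, and
\begin{equation}\label{KM}
 x^{k+1}=x^k+\lambda(\cT x^k-x^k),\qquad e_k:=\|x^k-\cT x^k\|,\qquad\theta:=\lambda(\delta-\lambda).
\end{equation}
The next lemma is standard; see \cite[Chapters 4 and 5]{BC11}.

\begin{lemma}\label{lem-KM}
Let $\cT$ be $(1/\delta)$-averaged. Then $\cI-\cT$ is $(\delta/2)$-cocoercive, hence $2$-Lipschitz, and $\cI+\lambda(\cT-\cI)$ is nonexpansive. The sequence $\{e_k\}$ is nonincreasing, and
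\[
 \|x^{k+1}-x\|^2\le\|x^k-x\|^2-\theta e_k^2\qquad\forall x\in\Fix\cT .
\]
\end{lemma}

Thus $N(\varepsilon):=\#\{k: e_k>\varepsilon\}$ is the first index at which the residual is at most $\varepsilon$. The following lemma combines the theorems of Debrunner-Flor and Minty \cite[Sections 21.1--21.2]{BC11}.

\begin{lemma}\label{lem-ext}
A monotone operator whose domain is a nonempty subset of a closed convex set $K$ has a maximal monotone extension $\cM$ with $\dom\cM\subseteq K$. For each $\tau>0$ there are continuous maps $\zeta,\beta:\bZ\to\bZ$ such that $\beta(x)\in\cM\zeta(x)$ and $x=\beta(x)+\zeta(x)/\tau$ for all $x$.
\end{lemma}

Let $\varphi_s$ be the density of the centered Gaussian law on $\bZ$ with covariance $s^2\cI$. Our notion of volume is the Gaussian form of the Wills functional \cite{Had75,Vit96}. Its use for nonconvex sets, as a measure of metric complexity, is developed by Mourtada \cite{Mou23}.

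\begin{definition}
For a bounded set $S\subseteq\bZ$ put $\cW(S):=\int\sup_{z\in S}\varphi_1(x-z)\,dx$, with $\cW(\emptyset)=0$.
\end{definition}

This functional is increasing in $S$ and translation invariant, and $\cW(S/s)=\int\sup_{z\in S}\varphi_s(x-z)\,dx$. For a convex body $K$ with intrinsic volumes $V_j(K)$ we put $w_j(K):=(2\pi)^{-j/2}V_j(K)$. The function $w_j$ is nonnegative, continuous and homogeneous of degree $j$. Moreover $w_0=1$, and $w_1(K)=\int\max_{z\in K}\langle x,z\rangle\varphi_1(x)\,dx$ is the Gaussian width.

\begin{lemma}\label{lem-wills}
Let $K$ be a convex body.
\begin{description}
\item[(a)] {\rm(\cite{Had75}; see \cite[Theorem 2.1]{Mou23})} $\cW(K)=\sum_{j=0}^nw_j(K)$.
\item[(b)] {\rm(\cite{McM91})} The ratios $(j+1)w_{j+1}(K)/w_j(K)$, $0\le j\le\dim K$, are nonincreasing.
\item[(c)] {\rm(\cite[Section 4.2]{Sch14})} Let $P$ be a polytope. For a $j$-dimensional face $G$ let $\cN(G)$ be the normal cone of $P$ along $G$, equipped with $(n-j)$-dimensional Lebesgue measure. Then
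\[
 \sigma^{-j}w_j(P)=\sum_{\dim G=j}{\rm vol}_j(G)\int_{\cN(G)}\varphi_\sigma(b_0)\,db_0\qquad(\sigma>0).
\]
\end{description}
\end{lemma}

For a stepsize $\gamma$ and a noise level $\sigma$ we abbreviate
\begin{equation}\label{Gamma}
 \Gamma_K:=1+\frac{w_1(K)}{\gamma\sigma}+\frac{w_2(K)}{(\gamma\sigma)^2}\ \le\ \Big(1+\frac{w_1(K)}{\gamma\sigma}\Big)^2 .
\end{equation}
The inequality holds because $2w_2\le w_1^2$ by part (b). A ball of radius $R$ in $\bZ$ has $w_1\le\sqrt nR$.

\section{Convergence rates of several splitting algorithms}\label{sec3}

The first two subsections treat a general averaged iteration. The next two apply the results to the four algorithms, and the last one shows that the bounds cannot be improved.

\subsection{A volume bound for averaged iterations}

The basic fact is that a set of diameter $s$ contains only $O(s^2/r^2)$ iterates whose residual is about $r$. This holds in every dimension, and no fixed point is required.

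\begin{lemma}\label{lem-growth}
Let $\{x^k\}$ be given by \eqref{KM} with $\cT$ $(1/\delta)$-averaged, and let $0<r\le s$. Let $I$ be a set of indices such that $r/2<e_k\le r$ for $k\in I$ and $\|x^i-x^j\|\le s$ for $i,j\in I$. Then
\[
 |I|\le\frac{96}{\theta}\,\frac{s^2}{r^2}.
\]
\end{lemma}
\begin{proof}
We may assume that $I$ is finite and nonempty and, after a shift of the index, that $\min I=0$. Put $m=\max I$. By Lemma \ref{lem-KM}, $e_k\le r$ for all $k$ and $e_k>r/2$ for $k\le m$. If $m<\delta/\lambda$, then $|I|\le2\delta/\lambda\le2\delta^2/\theta\le8/\theta$. So assume $m\ge\delta/\lambda$. We estimate $\rho:=\max_{0\le j\le m}\|x^j-x^0\|$ from both sides.

Let $g^i=x^i-\cT x^i$, and let $\bar x$ be the mean of $x^0,\dots,x^{m-1}$. Below, all sums run over $0,\dots,m-1$. As in nonlinear ergodic theory, we add the inequalities $\langle g^i-g^j,x^i-x^j\rangle\ge\frac\delta2\|g^i-g^j\|^2$ over all pairs $i,j$. Dividing by $2m$ and using $\lambda\sum_ig^i=x^0-x^m$, we get
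\[
 \sum_i\langle g^i,x^i-\bar x\rangle\ge\frac\delta2\Big(\sum_ie_i^2-\frac{\|x^0-x^m\|^2}{\lambda^2m}\Big).
\]
Since $\|x^i-\bar x\|^2-\|x^{i+1}-\bar x\|^2=2\lambda\langle g^i,x^i-\bar x\rangle-\lambda^2e_i^2$ and $\delta/(\lambda m)\le1$, it follows that
\[
 \theta\sum_ie_i^2\le\|x^0-\bar x\|^2-\|x^m-\bar x\|^2+\|x^0-x^m\|^2=2\langle x^m-x^0,\bar x-x^0\rangle\le2s\rho .
\]
Hence
\begin{equation}\label{rho-low}
 \theta mr^2\le8s\rho .
\end{equation}

For the other estimate put $\psi(j)=\|x^j-x^0\|$. Consecutive values of $\psi$ differ by at most $\lambda r<2r$. So for every $t\in[0,\rho]$ there is $j\le m$ with $|\psi(j)-t|\le r$. For each $k\in I$, nonexpansiveness gives $\|x^{j+k}-x^j\|\le\|x^k-x^0\|\le s$, and therefore $|\psi(j+k)-t|\le2s$. Thus at least $|I|$ indices $i\in\{0,\dots,2m\}$ satisfy $|\psi(i)-t|\le2s$. Integration over $t\in[0,\rho]$ yields
\[
 |I|\,\rho\le4s(2m+1)\le12sm .
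\]
Together with \eqref{rho-low}, this gives $|I|\,\theta mr^2\le96s^2m$.
\end{proof}

The next definition isolates what we need to know about a splitting method. In it, and in the rest of this and the next subsection, $\cF$ is any monotone operator on $\bZ$, and $\gamma>0$ and $p,q\ge1$ are constants.

\begin{definition}\label{def-cert}
A \emph{certified iteration} for $b\in\cF z$ consists of a sequence \eqref{KM}, generated by a $(1/\delta)$-averaged operator on some Euclidean space, and of pairs $(u^k,v^k)\in\gph\cF$ such that for all $i,j,k$
\begin{equation}\label{cert}
 \|v^k-b\|\le\frac{p}{\gamma}\,e_k,\qquad\|x^i-x^j\|\le q\big(\|u^i-u^j\|+e_i+e_j\big).
\end{equation}
\end{definition}

So $u^k$ solves the inclusion exactly for a right-hand side within $pe_k/\gamma$ of $b$. For a convex body $K$ we introduce the approximate solution set and the time spent at level $r$:
\[
 S_K(b,\eta):=\{z\in K:\ \cF z\cap\bB(b,\eta)\ne\emptyset\},\qquad
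 \nu_K(r):=\#\{k:\ r/2<e_k\le r,\ u^k\in K\}.
\]
Let ${\rm cov}(S,s)$ be the least number of balls of radius $s$ that cover $S$.

\begin{theorem}\label{thm-volume}
Consider a certified iteration for $b\in\cF z$. Let $0<r\le s$ and $S=S_K(b,pr/\gamma)$. Then
\begin{description}
\item[(a)] $\displaystyle\nu_K(r)\le1536\,\frac{q^2}{\theta}\,\frac{s^2}{r^2}\ {\rm cov}(S,s)$;
\item[(b)] $\displaystyle\nu_K(r)\le14000\,\frac{q^2}{\theta}\,\frac{s^2}{r^2}\ \cW(S/s)$.
\end{description}
\end{theorem}
\begin{proof}
Let $I$ be the set of indices counted by $\nu_K(r)$. By \eqref{cert}, $u^k\in S$ for $k\in I$. Let $s'\ge r$ and $c\in\bZ$. If $i,j\in I$ and $u^i,u^j\in\bB(c,s')$, then $\|x^i-x^j\|\le4qs'$. Lemma \ref{lem-growth} gives
\begin{equation}\label{ballcount}
 \#\{k\in I:\ u^k\in\bB(c,s')\}\le1536\,\frac{q^2}{\theta}\,\frac{s'^2}{r^2}.
\end{equation}
This proves (a), and shows that $I$ is finite.

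\medskip\noindent
(b) Assume $I\neq\emptyset$ and put $f_k=\varphi_s(\cdot-u^k)$ for $k\in I$. We have $\sum_kf_k\le(\max_kf_k)^{1/2}\sum_kf_k^{1/2}$ and $\int(f_jf_k)^{1/2}=\exp(-\|u^j-u^k\|^2/(8s^2))$. By the Cauchy-Schwarz inequality,
\[
 |I|^2=\Big(\int\sum_{k\in I}f_k\Big)^2\le\cW(S/s)\sum_{k\in I}\sum_{j\in I}e^{-\|u^j-u^k\|^2/(8s^2)}.
\]
For fixed $k$, we apply \eqref{ballcount} with $c=u^k$ and $s'=s\sqrt{1+8t}$. The inner sum equals
\[
 \int_0^\infty\#\{j\in I:\|u^j-u^k\|^2\le8s^2t\}\,e^{-t}dt
 \le1536\,\frac{q^2s^2}{\theta r^2}\int_0^\infty(1+8t)e^{-t}dt=13824\,\frac{q^2s^2}{\theta r^2}.
\]
Dividing by $|I|$ proves (b).
\end{proof}

\begin{remark}
Suppose that $K$ contains a solution $z^*$ with $\|z-z^*\|\le\kappa\,\dist(b,\cF z)$ on $K$. Then $S$ lies in one ball of radius $\kappa pr/\gamma$, and part (a) returns the order $1+\kappa^2/\gamma^2$ found in {\rm\cite{SP15}}. But the theorem also sees the shape of $S$. If $S$ lies within $\kappa_2r$ of a segment of length $\kappa_1r$, with $\kappa_1\ge\kappa_2\ge1$, then $s=2\kappa_2r$ gives $\nu_K(r)=O(\kappa_1\kappa_2)$ instead of $O(\kappa_1^2)$.
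\end{remark}

\subsection{Averaging over the right-hand side}

The volume in Theorem \ref{thm-volume}(b) is integrable in $b$, uniformly in $r$. The proof uses Minty's parametrization of the graph, in the spirit of the area estimates of Alberti and Ambrosio \cite{AA99}. The Gaussian weights make it free of the dimension.

\begin{lemma}\label{lem-mean}
Let $K$ be a convex body and $\eta,\tau>0$. There is a Borel function $U\ge0$ on $\bZ$, depending only on $\cF,K,\eta,\tau$, such that for all $b,\bar b\in\bZ$ and $\sigma>0$
\[
 \cW\Big(\frac{S_K(b,\eta)}{\tau\eta}\Big)\le\sqrt e\,U(b),\qquad\int U(b')\varphi_\sigma(b'-\bar b)\,db'\le\cW\Big(\frac K{\tau\sigma}\Big).
\]
\end{lemma}
\begin{proof}
If $K\cap\dom\cF=\emptyset$, take $U=0$. Otherwise apply Lemma \ref{lem-ext} to the restriction of $\cF$ to $K$, and put
\[
 U(b)=\int\varphi_\eta(\beta(x)-b)\,dx .
\]
Let $z\in S_K(b,\eta)$ and choose $v\in\cF z$ with $\|v-b\|\le\eta$. Write $\beta=\beta(x)$ and $\zeta=\zeta(x)$. Since $\langle\beta-v,\zeta-z\rangle\ge0$,
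\begin{align*}
 \|x-b-z/\tau\|^2&=\|\beta-b\|^2+\tfrac2\tau\langle\beta-b,\zeta-z\rangle+\tfrac1{\tau^2}\|\zeta-z\|^2\\
 &\ge\|\beta-b\|^2+\tfrac2\tau\langle v-b,\zeta-z\rangle+\tfrac1{\tau^2}\|\zeta-z\|^2\ \ge\ \|\beta-b\|^2-\eta^2 .
\end{align*}
Hence $\varphi_\eta(x-b-z/\tau)\le\sqrt e\,\varphi_\eta(\beta(x)-b)$. Taking the supremum over $z$ and integrating in $x$ gives the first inequality.

Put $\sigma'=(\sigma^2+\eta^2)^{1/2}$. By Tonelli's theorem, and because $\beta(x)=x-\zeta(x)/\tau$ with $\zeta(x)\in K$,
\[
 \int U(b')\varphi_\sigma(b'-\bar b)\,db'=\int\varphi_{\sigma'}(\beta(x)-\bar b)\,dx\le\int\sup_{z\in K}\varphi_{\sigma'}(x-\bar b-z/\tau)\,dx=\cW\Big(\frac K{\tau\sigma'}\Big).
\]
By Lemma \ref{lem-wills}(a), the last quantity does not decrease when $\sigma'$ is replaced by $\sigma$.
\end{proof}

From now on $C:=1.4\cdot10^5$; we have not tried to optimize it. We say that $b$ is \emph{$\sigma$-Gaussian} if it has covariance $\sigma^2\cI$ and an arbitrary mean.

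\begin{theorem}\label{thm-mean}
Let $b$ be $\sigma$-Gaussian. For each value of $b$ let a certified iteration be given, with $e_k$ and $u^k$ measurable in $b$. Let $K$ be a convex body and put $\Lambda=Cp^2q^2\Gamma_K/\theta$.
\begin{description}
\item[(a)] $\bE\,\nu_K(r)\le\Lambda$ for every $r>0$.
\item[(b)] If $e_0\le D$ and $\{u^k\}\subseteq K$ on an event $\Omega$, then
$\bE[N(\varepsilon)1_\Omega]\le\Lambda\lceil\log_2(D/\varepsilon)\rceil$ for $0<\varepsilon<D$.
\item[(c)] If $\dist(x^0,\Fix\cT)\le R$ and $\{u^k\}\subseteq K$ on an event $\Omega$, then
$\displaystyle\bE[e_k^21_\Omega]\le\frac{6\Lambda R^2}{\theta(k+1)^2}$ for all $k$.
\end{description}
\end{theorem}
\begin{proof}
(a) Let $t\ge1$, $\eta=pr/\gamma$, $\tau=\gamma t$ and $s=\tau\eta=tpr\ge r$. Theorem \ref{thm-volume}(b) and Lemma \ref{lem-mean} give
\[
 \bE\,\nu_K(r)\le14000\sqrt e\ \frac{p^2q^2}{\theta}\ t^2\sum_{j=0}^nw_jt^{-j},\qquad w_j:=w_j\big(K/(\gamma\sigma)\big).
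\]
If $w_1=0$, then $K$ is a point and we take $t=1$. Otherwise put $\alpha=2w_2/w_1$ and $t=\max\{1,\alpha\}$. By Lemma \ref{lem-wills}(b), $\alpha\le w_1$ and $j!\,w_j\le w_1t^{j-1}$ for $j\ge1$. Therefore
\[
 t^2\sum_{j}w_jt^{-j}\le t^2+2w_1t\le1+\alpha^2+2w_1+2w_1\alpha\le1+2w_1+6w_2\le6\Gamma_K .
\]
It remains to note that $6\cdot14000\sqrt e<C$.

\medskip\noindent
(b) On $\Omega$, $N(\varepsilon)$ is at most the sum of $\nu_K(2^{-i}D)$ over $0\le i<\lceil\log_2(D/\varepsilon)\rceil$.

\medskip\noindent
(c) On $\Omega$, Lemma \ref{lem-KM} gives $e_j^2\le R^2/(\theta(j+1))$. So $e_j^2\le\rho^2:=2R^2/(\theta(k+1))$ for $j\ge\lfloor k/2\rfloor$, and
\[
 \frac{k+1}2\,e_k^2\le\sum_{j=\lfloor k/2\rfloor}^ke_j^2\le\sum_{i\ge0}4^{-i}\rho^2\,\nu_K(2^{-i}\rho).
\]
By (a), the right side has expectation at most $\frac43\rho^2\Lambda$.
\end{proof}

The starting point may depend on $b$, so it can be chosen by an adversary who has seen the noise. The next theorem is deterministic.

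\begin{theorem}\label{thm-dim}
Let $n\ge2$ and $0<a<2$. Let $E_a$ be the set of $b\in\bZ$ that admit a certified iteration for which $\{u^k\}$ is bounded and $e_k$ is not $O(k^{-1/a})$. Then the Hausdorff dimension of $E_a$ is at most $n-a$.
\end{theorem}
\begin{proof}
By countable stability of the dimension, it suffices to treat those $b$ in a fixed ball $O$ for which $\{u^k\}$ lies in a fixed ball $K$. For $r\le1$, let $Y_r$ be the set of $b\in O$ that admit a certified iteration with $\nu_K(r)>r^{-a}$. The constants $c_1,c_2,c_3$ below do not depend on $r$.

Put $\eta=pr/\gamma$, and let $U$ be given by Lemma \ref{lem-mean} for the parameters $2\eta$ and $\tau=\gamma$. If $b\in Y_r$ and $b'\in\bB(b,\eta)$, then $S_K(b,\eta)\subseteq S_K(b',2\eta)$. Theorem \ref{thm-volume}(b) with $s=2pr$ then gives $U(b')\ge c_1r^{-a}$. On the other hand $\int U\varphi_1\le\cW(K/\gamma)$, and $\varphi_1$ is bounded below on $O+\bB(0,p/\gamma)$. So the number of disjoint balls of radius $\eta$ with centers in $Y_r$ is at most $c_2r^a\eta^{-n}$. Hence $Y_r$ is covered by $c_3r^{a-n}$ balls of radius $2\eta$. For $d>n-a$ the series $\sum_i2^{-i(a-n+d)}$ converges, so $Y:=\limsup_iY_{2^{-i}}$ has zero $d$-dimensional Hausdorff measure.

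Let $b\in O\setminus Y$, and take a certified iteration with $\{u^k\}\subseteq K$. Each $\nu_K(r)$ is finite by Theorem \ref{thm-volume}, and $\nu_K(2^{-i})\le2^{ia}$ for large $i$. As $e_k\le e_0$, summation gives $N(\varepsilon)=O(\varepsilon^{-a})$. If $e_k>0$ then $k+1\le N(e_k/2)$, so $e_k=O(k^{-1/a})$.
\end{proof}

\subsection{Generalized PPA and over-relaxed forward-backward splitting}

Let $\cB=0$. In this subsection and the next, $\gamma\in(0,2\vartheta)$ and $\delta=2-\gamma/(2\vartheta)$. When $\cC=0$, any $\gamma>0$ is allowed and $\delta=2$. The over-relaxed FBS algorithm for \eqref{incl} is
\begin{equation}\label{FBS}
 x^{k+1}=x^k+\lambda(\cT x^k-x^k),\qquad\cT x=\cJ_{\gamma\cA}(x-\gamma\cC x+\gamma b).
\end{equation}
For $\cC=0$ it is the generalized PPA. The operator $\cT$ is $(1/\delta)$-averaged \cite{DY17}, and $\cI-\gamma\cC$ is nonexpansive.

\begin{theorem}\label{thm-FBS}
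Let $\{x^k\}$ be generated by \eqref{FBS}.
\begin{description}
\item[(a)] Let $\dom\cA$ lie in a convex body $K$ of diameter $D$, let $x^0\in K$, and let $b$ be $\sigma$-Gaussian. Then for $0<\varepsilon<D$ and all $k$,
\[
 \bE\,N(\varepsilon)\le\frac{C\,\Gamma_K}{\theta}\Big\lceil\log_2\frac D\varepsilon\Big\rceil,\qquad
 \bE\,e_k^2\le\frac{6C\,\Gamma_KD^2}{\theta^2(k+1)^2}.
\]
\item[(b)] Let $\dom\cA$ be arbitrary, $n\ge2$ and $0<a<2$. There is a set of Hausdorff dimension at most $n-a$ such that, for every $b\in{\rm ran}\,\cF$ outside it and every $x^0$, we have $e_k=O(k^{-1/a})$.
\end{description}
\end{theorem}
\begin{proof}
Put $u^k=\cT x^k$ and $v^k=b+\gamma^{-1}[(x^k-\gamma\cC x^k)-(u^k-\gamma\cC u^k)]$. Then $v^k\in\cF u^k$, $\|v^k-b\|\le e_k/\gamma$ and $\|x^k-u^k\|=e_k$. So the iteration is certified with $p=q=1$.

\medskip\noindent
(a) The continuous map $\cT$ sends $K$ into itself and thus has a fixed point in $K$. Also $u^k\in K$ and $e_0\le D$. Apply Theorem \ref{thm-mean} with $R=D$.

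\medskip\noindent
(b) For $b\in{\rm ran}\,\cF$ the set $\Fix\cT=\cF^{-1}(b)$ is nonempty, so $\{u^k\}$ is bounded. Apply Theorem \ref{thm-dim}.
\end{proof}

In the worst case the squared residual of the PPA is of order $1/k$ \cite{GY20}, and one needs a modification such as Halpern's iteration to obtain $1/k^2$ \cite{Lie21}. By part (a), the unmodified method has the latter order on average. By part (b), it has this order for every solvable instance outside a set of codimension one. Rates close to the worst case occur only in codimension close to two.

\begin{remark}
The accuracy must be measured by the residual. Let $\cF=\cN_{[-1,1]}$, $x^0=0$ and $\lambda=1$. The PPA needs at least $1/(2\gamma|b|)$ steps to come within $1/2$ of the solution, and this number has infinite expectation.
\end{remark}

\subsection{Generalized Douglas-Rachford and Davis-Yin splitting}

The Davis-Yin algorithm for \eqref{incl} reads
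\begin{equation}\label{DYS}
 z^k=\cJ_{\gamma\cB}x^k,\qquad y^k=\cJ_{\gamma\cA}(2z^k-x^k-\gamma\cC z^k+\gamma b),\qquad x^{k+1}=x^k+\lambda(y^k-z^k).
\end{equation}
For $\cC=0$ it is the generalized DRS method. By \cite{DY17}, it has the form \eqref{KM} for a $(1/\delta)$-averaged operator $\cT$ with $\cF^{-1}(b)=\cJ_{\gamma\cB}(\Fix\cT)$, and $e_k=\|y^k-z^k\|$. The two resolvent steps provide $a^k\in\cA y^k$ such that
\begin{equation}\label{DYid}
 \gamma^{-1}(x^k-z^k)\in\cB z^k,\qquad a^k+\gamma^{-1}(x^k-z^k)+\cC z^k=b+\gamma^{-1}(z^k-y^k).
\end{equation}

\begin{theorem}\label{thm-DYS}
Let one of $\cA,\cB$ be single-valued and $L$-Lipschitz on $\bZ$, and put $C_L=C(1+\gamma L)^4/\theta$. In {\rm(a)} and {\rm(b)}, let $b$ be $\sigma$-Gaussian.
\begin{description}
\item[(a)] If the domain of the other operator lies in a convex body $K$ and $e_0\le D$ for all $b$, then
\[
 \bE\,N(\varepsilon)\le C_L\,\Gamma_K\lceil\log_2(D/\varepsilon)\rceil\qquad(0<\varepsilon<D).
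\]
\item[(b)] For arbitrary domains, fix $x^0$ and let $\Omega_R$ be the event $\dist(x^0,\Fix\cT)\le R$. Then
\[
 \bE[N(\varepsilon)1_{\Omega_R}]\le C_L\Big(1+\frac{4\sqrt nR}{\gamma\sigma}\Big)^2\lceil\log_2(2R/\varepsilon)\rceil\qquad(0<\varepsilon<2R).
\]
\item[(c)] The conclusion of Theorem \ref{thm-FBS}{\rm(b)} holds for \eqref{DYS}.
\end{description}
\end{theorem}
\begin{proof}
We first show that the iteration is certified with $p=q=1+\gamma L$.

If $\cB$ is Lipschitz, take $u^k=y^k\in\dom\cA$ and $v^k=a^k+\cB y^k+\cC y^k$. By \eqref{DYid},
\[
 v^k-b=\gamma^{-1}[(z^k-\gamma\cC z^k)-(y^k-\gamma\cC y^k)]+\cB y^k-\cB z^k,\qquad x^k=z^k+\gamma\cB z^k .
\]
If $\cA$ is Lipschitz, take $u^k=z^k\in\dom\cB$ and $v^k=\cA z^k+\gamma^{-1}(x^k-z^k)+\cC z^k$. By \eqref{DYid},
\[
 v^k-b=\gamma^{-1}(z^k-y^k)+\cA z^k-\cA y^k,\qquad x^k=(z^k-\gamma\cC z^k)+(z^k-y^k)-\gamma\cA y^k+\gamma b .
\]
In both cases the first identity gives the first inequality in \eqref{cert}, and the second gives the second.

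Part (a) is now Theorem \ref{thm-mean}(b). On $\Omega_R$, Lemma \ref{lem-KM} gives $\|x^k-x^0\|\le2R$ and $e_k\le2R$. So $y^k$ and $z^k$ lie in the ball $\bB(z^0,4R)$, which does not depend on $b$. Part (b) follows from Theorem \ref{thm-mean}(b) and \eqref{Gamma}. If $b\in{\rm ran}\,\cF$ then $\Fix\cT\ne\emptyset$, so $\{u^k\}$ is bounded and Theorem \ref{thm-dim} gives (c).
\end{proof}

The bound on $e_0$ in part (a) is easy to arrange. If $\cB$ is the Lipschitz operator, any fixed $x^0$ will do, with $D=\max_{y\in K}\|y-z^0\|$. If $\cA$ is, take $x^0=\bar x+\gamma b$ with $\bar x$ fixed; then $z^0\in K$, and $y^0=\cJ_{\gamma\cA}(2z^0-\bar x-\gamma\cC z^0)$ stays in a bounded set.

The theorems of Shen and Pan \cite{SP15} for these two methods require one Lipschitz operator, as does Theorem \ref{thm-DYS}. This can be dropped if the argument of $\cB$ is perturbed as well. Consider
\begin{equation}\label{incl2}
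 b\in\cA z+\cB(z-d)+\cC z ,
\end{equation}
and apply \eqref{DYS} with $\cB(\cdot-d)$ in place of $\cB$. We call $(y,\omega)$ a primal-dual solution of \eqref{incl2} if $\omega/\gamma\in\cB(y-d)$ and $b-\omega/\gamma\in\cA y+\cC y$.

\begin{theorem}\label{thm-nolip}
Let $\cA$ and $\cB$ be arbitrary maximal monotone operators, let $(b,-d/\gamma)$ be $\sigma$-Gaussian in $\bZ\times\bZ$, and let $x^0=0$. Let $\Omega_R$ be the event that \eqref{incl2} has a primal-dual solution of norm at most $R$. Then
\[
 \bE[N(\varepsilon)1_{\Omega_R}]\le\frac{4C}\theta\Big(1+\frac{9\sqrt nR}{\gamma\sigma}\Big)^2\lceil\log_2(3R/\varepsilon)\rceil\qquad(0<\varepsilon<3R).
\]
\end{theorem}
\begin{proof}
The operator
\[
 \widetilde\cF(y,\omega)=\big(\cA y+\cC y+\omega/\gamma\big)\times\gamma^{-1}\big(\cB^{-1}(\omega/\gamma)-y\big)
\]
is monotone on $\bZ\times\bZ$ and does not depend on $(b,d)$. Put $\omega^k=x^k-z^k$ and $u^k=(y^k,\omega^k)$. Since $z^k-d\in\cB^{-1}(\omega^k/\gamma)$, \eqref{DYid} shows that $\widetilde\cF u^k$ contains
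\[
 v^k=(b,-d/\gamma)+\gamma^{-1}\big((z^k-\gamma\cC z^k)-(y^k-\gamma\cC y^k),\ z^k-y^k\big).
\]
Also $x^k=y^k+\omega^k+(z^k-y^k)$. So the iteration is certified for $\widetilde\cF$ with $p=q=\sqrt2$.

On $\Omega_R$, let $(y^*,\omega^*)$ be a primal-dual solution of norm at most $R$. Then $x^*=y^*+\omega^*$ is a fixed point, and the resolvent of $\gamma\cB(\cdot-d)$ maps it to $y^*$. Lemma \ref{lem-KM} gives $\|x^k-x^*\|\le\sqrt2R$ and $e_k\le2\sqrt2R\le3R$. Firm nonexpansiveness of the resolvent gives $\|(z^k,\omega^k)-(y^*,\omega^*)\|\le\sqrt2R$. Thus $\|u^k\|\le6R$. The ball of radius $6R$ in $\bZ\times\bZ$ has $w_1\le9\sqrt nR$, and Theorem \ref{thm-mean}(b) applies.
\end{proof}

\subsection{Sharpness of the bounds}

All four algorithms reduce to the PPA when $\cB=\cC=0$, so it suffices to give lower bounds for
\begin{equation}\label{PPA}
 x^{k+1}=\cJ_{\gamma\cF}(x^k+\gamma b).
\end{equation}

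\begin{theorem}\label{thm-sharp}
The following statements hold for \eqref{PPA}.
\begin{description}
\item[(a)] Let $K$ be any convex body, fix $x^0\in K$, and let $b$ be $\sigma$-Gaussian with mean zero. Then
\[
 \frac23(\Gamma_K-1)\ \le\ \sup_\cF\ \liminf_{\varepsilon\downarrow0}\frac{\bE\,N(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \sup_\cF\ \limsup_{\varepsilon\downarrow0}\frac{\bE\,N(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ 2C\,\Gamma_K ,
\]
where $\cF$ ranges over the maximal monotone operators with $\dom\cF\subseteq K$. For the lower bound it is enough to take sums of a skew linear operator and the normal cone of a polytope.
\item[(b)] Let $n\ge2$, $0<a<2$ and $\gamma=1$. There are a maximal monotone $\cF$ and a set $E\subseteq{\rm ran}\,\cF$ of Hausdorff dimension $n-a$ such that, for every $b\in E$, some sequence \eqref{PPA} has $e_k\ne O(k^{-1/a})$.
\end{description}
\end{theorem}

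The upper bound in (a) is Theorem \ref{thm-FBS}(a). The lower bounds are proved in the Appendix. The term $w_1$ comes from slow drift along edges, and the term $w_2$ from slow rotation inside two-dimensional faces. Higher intrinsic volumes do not appear because orbits have only two-dimensional growth.

\section{Toy examples}\label{sec4}

We work out the bounds for three models. First consider the matrix game of \cite{AS24}, with $m\ge2$ strategies for each player. The payoff matrix is $M=\bar M+\sigma G$, where $|\bar M_{ij}|\le1$, $0<\sigma\le1$, and $G$ has independent standard Gaussian entries. Let $\Pi$ be the projection onto $H=\mathbf1^\perp$, and let $\Delta\subseteq H$ be the simplex translated by its barycenter. Put
\[
 \cD=\Pi M\Pi,\qquad b=(b_1,b_2)=m^{-1}(-\Pi M\mathbf1,\ \Pi M^{\top}\mathbf1),\qquad K=\Delta\times\Delta .
\]
The equilibria solve $b\in\cF(\xi,\eta):=\cN_K(\xi,\eta)+(\cD\eta,-\cD^{\top}\xi)$ in $H\times H$. The random parts of $\cD$, $b_1$ and $b_2$ come from mutually orthogonal components of $G$. Hence, given $\cD$, the vector $b$ is $(\sigma/\sqrt m)$-Gaussian. Let $L=\max\{1,\|\cD\|\}$ and $\gamma=1/(2L)$. Starting in $K$, we run the primal-dual method of Chambolle and Pock \cite{CP11}:
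\[
 \xi^{k+1}=\Pi_\Delta\big(\xi^k-\gamma\cD\eta^k+\gamma b_1\big),\qquad
 \eta^{k+1}=\Pi_\Delta\big(\eta^k+\gamma\cD^{\top}(2\xi^{k+1}-\xi^k)+\gamma b_2\big).
\]
With $x^k=(\xi^k,\eta^k)$ this reads
\[
 b+\gamma^{-1}Q(x^k-x^{k+1})\in\cF x^{k+1},\qquad Q=\begin{pmatrix}\cI&-\gamma\cD\\-\gamma\cD^{\top}&\cI\end{pmatrix},\qquad\tfrac12\cI\preceq Q\preceq\tfrac32\cI .
\]
So the iteration is firmly nonexpansive in the norm induced by $Q$. In that norm it is certified with $u^k=x^{k+1}$, $p=q=\sqrt{3/2}$ and $\theta=1$. Since $K$ has diameter $2$, we have $e_0\le3$, and the duality gap at $u^k$ is at most $2\|v^k-b\|\le6Le_k$. Moreover $w_1(K)\le2\sqrt{2\ln m}$, and $L\le m+\|G\|$ has fourth moment $O(m^4)$. We apply Theorem \ref{thm-mean}(b) given $\cD$, and then average over $\cD$. The expected number of iterations needed for a duality gap $\varepsilon\le1$ is
\[
 O\big(m^3\sigma^{-2}\ln m\,\ln(m/\varepsilon)\big).
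\]
The bounds of \cite{AS24}, for other gradient methods on the same model, hold with probability $1-1/{\rm poly}(m)$.

\medskip

Next consider \eqref{comp} with the splitting of Section \ref{sec1}, which is the one used in \cite{SP15}. The linear convergence of DRS is verified there for a polyhedral model. Theorem \ref{thm-DYS}(a) applies whenever $f$ has bounded domain and $g$ is Lipschitz, with $K$ the closure of $\dom f\times\dom g^*$. For example, take isotropic total variation denoising with weight $\mu$ on $m$ pixels with values in $[0,1]$. Then $K$ is the product of a cube and $m$ discs of radius $\mu$, so $w_1(K)\le(1+2\mu)m$, and $\|\cD\|\le\sqrt8$. If $(b_1,b_2)$ is $\sigma$-Gaussian and $\gamma=\lambda=1$, each binary digit of accuracy costs $O\big((1+(1+\mu)m/\sigma)^2\big)$ iterations in expectation.

\medskip

Finally, let $\cA$ and $\cB$ be the normal cones of a closed convex cone $\mathcal K$ and of a subspace $V$, and let $\cC=0$. Then \eqref{incl2} is the optimality condition of the conic program
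\[
 \max\{\langle b,z\rangle:\ z\in\mathcal K,\ z\in d+V\},
\]
and DRS is the usual alternating direction method for it. Let $\gamma=\lambda=1$, and perturb the cost $b$ and the offset $d$ with noise of size $\sigma$. By Theorem \ref{thm-nolip}, the expected number of iterations, counted on the instances with a primal-dual solution of norm at most $R$, is
\[
 O\big((1+nR^2/\sigma^2)\log(3R/\varepsilon)\big)\qquad(0<\varepsilon\le R).
\]
This covers linear, second-order cone and semidefinite programs. The subspace $V$ is not perturbed, and the bound does not depend on it.

\section{Conclusion}

We have bounded the running time of the generalized PPA and of three splitting methods by a volume of the approximate solution set of the composite operator. Unlike the squared subregularity constant, this volume is integrable in the right-hand side. It determines the expected complexity on every convex body, up to an absolute constant once the noise is small, and it gives the exact maximal dimension of the set of slow instances. The results concern the residual and a constant relaxation parameter. For unbounded domains the expectation is restricted to instances with solutions of a given size. Lemma \ref{lem-growth} uses that one nonexpansive map is iterated, and we do not know whether it extends to variable parameters or to the extragradient method.

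\bigskip\noindent
{\bf\large Appendix}

\medskip\noindent
{\bf Proof of the lower bound in Theorem \ref{thm-sharp}(a):}
We have $\max\{s,2t\}\ge\frac23(s+t)$ for $s,t\ge0$, and $K$ can be approximated from inside by polytopes. So it suffices to obtain the lower bounds $w_1(P)/(\gamma\sigma)$ and $2w_2(P)/(\gamma\sigma)^2$ for each polytope $P\subseteq K$.

Fix $j\in\{1,2\}$. For each $j$-dimensional face $G$ of $P$ choose a compact set $Q_G\subseteq\ri\cN(G)$. These sets are pairwise disjoint. For $b_0\in Q_G$, the face $G$ is the set of maximizers of $\langle b_0,\cdot\rangle$ on $P$. Writing $z$ as a convex combination of vertices and using compactness, we find $c>0$ such that
\[
 \langle b_0,\Pi_Gz-z\rangle\ge c\,\dist(z,G)\qquad\forall z\in P,\ b_0\in Q_G .
\]
If $\dist(x,G)\le\gamma c$ and $z\in P$, then $\langle x-\Pi_Gx,z-\Pi_Gx\rangle\le\gamma c\,\dist(z,G)$. Hence $\langle x+\gamma b_0-\Pi_Gx,z-\Pi_Gx\rangle\le0$, which means that
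\begin{equation}\label{face}
 \Pi_P(x+\gamma b_0)=\Pi_Gx\qquad\text{whenever }\dist(x,G)\le\gamma c .
\end{equation}
Consider the sequence $\bar x^0=x^0$, $\bar x^{k+1}=\Pi_P(\bar x^k+\gamma b_0)$. For $z\in G$, the projection inequality gives $2\gamma c\,\dist(\bar x^{k+1},G)\le\|\bar x^k-z\|^2-\|\bar x^{k+1}-z\|^2$. By summation and \eqref{face}, there is an $m$, independent of $G$ and of $b_0\in Q_G$, such that $\bar x^k$ equals a point $\pi(b_0)\in G$ for all $k\ge m$. The map $\pi$ is continuous on $Q_G$.

Now let $x^{k+1}=\Pi_P(x^k+\gamma b_0+\gamma\xi^k)$, where $\|\xi^k\|\le\rho\le c/(m+1)$. Then $\|x^k-\bar x^k\|\le k\gamma\rho$, and by \eqref{face} and induction
\begin{equation}\label{entry}
 \|x^{m+1}-\pi(b_0)\|\le(m+1)\gamma\rho,\qquad x^{k+1}=\Pi_G(x^k+\gamma\xi^k)\quad\forall k\ge m .
\end{equation}

\medskip\noindent
{\bf Case 1: $j=1$.} Take $\cF=\cN_P$. Let $g$ be a unit vector along the edge $G$, and let $b=b_0+sg$ with $b_0\in Q_G$ and $|s|\le s_0$. We choose $s_0\le c/(m+1)$ so small that the sets of such $b$ are disjoint for different edges. Let $d_\pm(b_0)$ be the distance from $\pi(b_0)$ to the endpoint of $G$ in the direction $\pm g$, so that $d_++d_-={\rm vol}_1(G)$. By \eqref{entry} with $\xi^k=sg$, the iterates move along $G$ in steps of length $\gamma|s|$ until they approach that endpoint. Thus
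\[
 N(\varepsilon)\ge\frac{d_{{\rm sign}\,s}(b_0)}{\gamma|s|}-m-2\qquad\text{for }\varepsilon/\gamma<|s|\le s_0 .
\]
Since $\varphi_\sigma(b)=\varphi_\sigma(b_0)e^{-s^2/(2\sigma^2)}$, integration in $s$ and $b_0$ gives
\[
 \bE\,N(\varepsilon)\ge\frac{\ln(1/\varepsilon)}\gamma\sum_G{\rm vol}_1(G)\int_{Q_G}\varphi_\sigma(b_0)\,db_0-O(1).
\]
Letting $Q_G$ exhaust $\ri\cN(G)$ and using Lemma \ref{lem-wills}(c), we obtain the bound $w_1(P)/(\gamma\sigma)$.

\medskip\noindent
{\bf Case 2: $j=2$.} Let $H_G$ be the plane through the origin parallel to $G$. Choose a skew operator $\cR$ whose compression $\cR_G=\Pi_{H_G}\cR|_{H_G}$ is nonzero for every $G$; a generic one will do. Then $\cR_G$ is $\omega_G>0$ times a rotation by a right angle. Take $\cF=\cN_P+t\cR$ with $t>0$ small, and let
\[
 b=b_0+t\cR z^*,\qquad b_0\in Q_G,\quad z^*\in\ri G .
\]
The map $(b_0,z^*)\mapsto b$ is injective with Jacobian $(t\omega_G)^2$. For small $t$ its images are disjoint for different faces.

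Iteration \eqref{PPA} has the form considered above, with $\xi^k=-t\cR(x^{k+1}-z^*)$ and $\rho=t\|\cR\|\,{\rm diam}P$. By \eqref{entry}, from step $m+1$ on it is the PPA for $\cN_G+t\cR(\cdot-z^*)$. The only zero of this operator is $z^*$. Indeed, a zero $z$ satisfies $\langle\cR(z-z^*),z'-z^*\rangle\ge0$ for all $z'\in G$, which forces $\cR_G(z-z^*)=0$. Hence $x^k\to z^*$.

Suppose that $\|z^*-\pi(b_0)\|>(m+1)\gamma\rho$, so that $x^{m+1}\ne z^*$. For $k\ge m+1$, the equality $x^{k+1}=z^*$ would give $z^*=\Pi_Gx^k=x^k$. So no later iterate equals $z^*$. For large $k$ the iterates lie in $\ri G$, and $x^{k+1}-z^*=(\cI+\gamma t\cR_G)^{-1}(x^k-z^*)$. Therefore
\[
 \lim_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}=\frac2{\ln(1+(\gamma t\omega_G)^2)}\ge\frac2{(\gamma t\omega_G)^2}.
\]
The Jacobian cancels the factor $(t\omega_G)^{-2}$, and Fatou's lemma yields
\[
 \liminf_{\varepsilon\downarrow0}\frac{\bE\,N(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac2{\gamma^2}\sum_G\int_{Q_G}\int_{G\setminus\bB(\pi(b_0),(m+1)\gamma\rho)}\varphi_\sigma(b_0+t\cR z^*)\,dz^*\,db_0 .
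\]
Let $t\downarrow0$, and then let $Q_G$ exhaust $\ri\cN(G)$. By Lemma \ref{lem-wills}(c), the right side tends to $2w_2(P)/(\gamma\sigma)^2$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm-sharp}(b):}
By Theorem \ref{thm-FBS}(b), it suffices to find a set $E$ of dimension at least $n-a$. We may assume $n=2$: for larger $n$, take the product of $\cF$ with the identity of $\bR^{n-2}$, and replace $E$ by $E\times\bR^{n-2}$. Let $\cR$ be the rotation of $\bR^2$ by a right angle. For $j\ge1$ put
\[
 r_j=e^{-(j+j_0)!},\qquad\ell_j=4^jr_j^{1-a/2},\qquad\omega_j=\ell_j/(8r_j),
\]
with $j_0$ so large that $8r_j\le\ell_j$ and $16\ell_{j+1}\le r_j$ for all $j$. Let $Z_j\subseteq\bR$ be the set of integer multiples of $\ell_j$.

\medskip\noindent
{\bf Step 1: the operator.} On each disc $\bB(c,r_j)$ with $c\in Z_j^2$ put $m_j(y)=c+\omega_j\cR(y-c)$. This defines a monotone map on the union of the discs. Indeed, $\cR$ is skew, and for two discs with centers $c\ne c'$ both $y-y'$ and $m_j(y)-m_j(y')$ lie within $\|c-c'\|/4$ of $c-c'$.

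Let $(y,z)$ belong to a maximal monotone extension of this map. Then $\langle z-c,y-c\rangle\ge0$ for all $c\in Z_j^2$. So the open disc with diameter $[y,z]$ contains no lattice point, and $\|z-y\|\le\sqrt2\ell_j$. The extension is thus bounded on bounded sets, and so it has full domain \cite[Section 21.3]{BC11}. Choosing a selection, we extend $m_j$ to a monotone map on $\bR^2$ with $\|m_j(y)-y\|\le\sqrt2\ell_j$. Let $\cM$ be a maximal monotone extension of $m=\sum_{j\ge1}2^{-j}m_j$, and put $\cF=\cM^{-1}$.

\medskip\noindent
{\bf Step 2: the set.} Let $E_1=\{t\in\bR:\dist(t,Z_j)\le r_j/4\ \text{for all }j\}$ and $E=E_1\times E_1$. Each interval of generation $j-1$ contains at least $n_j=r_{j-1}/(4\ell_j)\ge4$ intervals of generation $j$, separated by gaps of length at least $\ell_j/2$. By \cite[Example 4.6]{Fal03},
\[
 \dim_HE_1\ge\liminf_j\frac{\ln(n_2\cdots n_{j-1})}{-\ln(n_j\ell_j/2)}\ge\liminf_j\frac{\ln n_{j-1}}{\ln(8/r_{j-1})}=1-\frac a2 .
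\]
The product inequality for Hausdorff dimension \cite[Chapter 7]{Fal03} gives $\dim_HE\ge2-a$.

\medskip\noindent
{\bf Step 3: local form of $\cM$.} Fix $b\in E$ and put $z^*=m(b)$, so that $b\in\cF z^*$. Put
\[
 \Omega_j=\sum_{i\le j}2^{-i}\omega_i\ \ge\ 2^jr_j^{-a/2}/8 .
\]
For $i\le j$, the disc $\bB(b,r_j/2)$ lies in one of the discs on which $m_i$ is affine. For $i>j$, the increments of $m_i$ differ from those of the identity by at most $3\ell_{j+1}\le r_j$. Hence
\begin{equation}\label{local}
 \|z-z^*-\Omega_j\cR h-2^{-j}h\|\le r_j\qquad\text{if }\|h\|<r_j/2\text{ and }z=m(b+h).
\end{equation}
The same bound holds for every $z\in\cM(b+h)$. To see this, use $\langle m(b+h+tg)-z,g\rangle\ge0$ for unit vectors $g$ and let $t\downarrow0$. Taking $h=0$ and $j\to\infty$ shows that $z^*$ is the only solution of $b\in\cF z$.

Write $r=r_j$ and $\Omega=\Omega_j$, and assume $\Omega\ge200$. We claim that
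\begin{equation}\label{far}
 \|z-z^*\|\ge\Omega r/10\qquad\text{if }\|h\|\ge r/4\text{ and }z\in\cM(b+h).
\end{equation}
Define $h'$ by $\cR h'=(r/8)h/\|h\|$. Then $h'\perp h$ and $\|h-h'\|\le\frac{\sqrt5}2\|h\|$. By monotonicity and \eqref{local},
\[
 \langle z-z^*,h-h'\rangle\ge\langle m(b+h')-z^*,h-h'\rangle\ge\Omega r\|h\|/8-2r\|h-h'\| .
\]
So $\|z-z^*\|\ge\Omega r/(4\sqrt5)-2r\ge\Omega r/10$, as claimed.

\medskip\noindent
{\bf Step 4: slow convergence.} Start \eqref{PPA} at any $x^0\ne z^*$, and put $h^i=x^i-x^{i+1}$. Then $x^{i+1}\in\cM(b+h^i)$, $e_i=\|h^i\|\to0$ and $e_0>0$. Let $j$ be so large that $r/4<e_0$ and $\Omega\ge200$, and let $k\ge1$ be the first index with $e_k\le r/4$. By \eqref{far} applied to $h^{k-1}$, we have $\|x^k-z^*\|\ge\Omega r/10$. For $i\ge k$, \eqref{local} gives
\[
 \|x^i-z^*\|^2-\|x^{i+1}-z^*\|^2=2\langle h^i,x^{i+1}-z^*\rangle+e_i^2\le2e_i^2+2re_i\le r^2 .
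\]
So $\|x^{i+1}-z^*\|\ge\Omega r/15$ for $k\le i<k+\lfloor\Omega^2/200\rfloor$. By \eqref{local} again, $\|x^{i+1}-z^*\|\le\Omega e_i+2r$, whence $e_i>r/20$ for these $i$. Thus $N(r_j/20)\ge\lfloor\Omega_j^2/200\rfloor$, and $r_j^aN(r_j/20)\to\infty$. If $e_k$ were $O(k^{-1/a})$, we would have $N(\varepsilon)=O(\varepsilon^{-a})$, a contradiction.\hfill$\Box$

\end{document}
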